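# The Price of Approximate Equivariance at Every Sample Size, with Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry matters most when samples are scarce. Yet the known minimax rate for approximately equivariant linear regression requires $n\ge 2p+2$ samples in input dimension $p$, and its upper and lower bounds differ by a factor of at least $13.5$. We remove the sample-size condition and close the gap. For every compact group and every pair of representations, we find the exact sample size at which the minimax risk becomes finite. From that point on, we give the risk in closed form up to universal constants, for every noise level and every departure radius. We then identify its leading constant through an explicit fixed-point equation, with errors that vanish as $n,p\to\infty$ uniformly over groups. The sharp upper bound iterates projected shrinkage with an exact debiasing step. A degrees-of-freedom inequality turns the same construction into the matching lower bound.

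## 1 Introduction

An equivariant linear map can be learned from far fewer samples than it has inputs. A circular convolution, for example, is determined by its action on one generic signal. If the symmetry is only approximate, the departure causes two errors: it is missed by the equivariant fit, and it contaminates that fit like additional noise. How large is the combined error for the best estimator?

Anonymous (2027) posed this question for Gaussian regression with a coefficient within distance $\rho$ of the equivariant subspace. If that subspace has dimension $r$ and codimension $s$, their main theorem states that, for $n\ge2p+2$,

$$\frac{2}{27}\ \le\ \frac{\mathfrak M_n(\rho)}{\sigma^2r/n+\min\{\rho^2,\sigma^2s/n\}}\ \le\ \frac{n}{n-p-1}.\tag{1}$$

Their estimator shrinks the non-equivariant part of ordinary least squares. Sharp results are known at two extremes: an unrestricted coefficient (Mourtada, 2022) and a scalar-output coefficient in a ball (Dicker, 2016). For general ellipsoids, Pathak et al. (2024) characterize the risk up to a constant factor by an optimization over expected inverses of random matrices. None of these results evaluates the risk when a symmetry couples several outputs and $n<p$.

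Our contributions are the following.

1. We determine $\mathfrak M_n(\rho)$ up to universal constants for every $n$, including the exact threshold for finiteness and the exact value at $\rho=0$ (Theorem 1).
2. We determine its sharp constant, uniformly over groups, output dimensions, radii and noise levels (Theorem 2 and Corollary 3).
3. We show that the rate in (1) does not extend to small samples, and that shrinking least squares misses the optimal constant even where (1) applies (Section 4).

## 2 Preliminaries

A compact group $G$ acts on $\mathbb R^p$ and $\mathbb R^q$ through known continuous orthogonal representations. Let $\mathcal E\subset\mathbb R^{q\times p}$ be the space of equivariant matrices, $P$ its orthogonal projector, and $P_\perp=I-P$. Matrix norms are Frobenius norms. We observe $X\in\mathbb R^{p\times n}$ and $Y=\Theta X+\Xi$, where $X$ and $\Xi/\sigma$ are independent standard Gaussian matrices and $\sigma>0$. The minimax prediction risk is

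$$\mathfrak M_n(\rho)=\inf_{\widehat\Theta}\ \sup_{\|P_\perp\Theta\|\le\rho}\mathbb E\|\widehat\Theta-\Theta\|^2 ,$$

where estimators may be randomized. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Split $\mathbb R^q$ into orthogonal real irreducible subspaces $\mathcal V_j$, listed with repetition. This splits the rows of $\Theta$ into *blocks*, and $P$ acts on each block separately. Let $d_j=\dim\mathcal V_j$, and let $m_j$ be the multiplicity of $\mathcal V_j$ in $\mathbb R^p$. The algebra $\operatorname{End}_G(\mathcal V_j)$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, of dimension $e_j\in\{1,2,4\}$. Put

$$r_j=e_jm_j,\qquad s_j=d_jp-r_j,\qquad \kappa_j=r_j/d_j,\qquad \nu_j=nd_j-r_j+e_j-2 .$$

Block $j$ has $r_j$ equivariant directions and $s_j$ others. Since $e_j$ divides $d_j$ and $m_jd_j\le p$, we have $r_j\le\min\{p,4p/d_j\}$. When $\nu_j>0$, define the variance and the leakage factor

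$$V_j=\sigma^2d_jr_j/\nu_j,\qquad L_j=1+r_j/\nu_j .$$

If $m_j=0$, set $V_j=0$ and $L_j=1$. Finally, let $\kappa_*=\max_j\kappa_j$.

## 3 The minimax risk at every sample size

### 3.1 The threshold and the rate

Call a block *heavy* if $\kappa_j>p/2$ and *light* otherwise. Heavy blocks are one-dimensional and mutually isomorphic. For each of the two classes $c$, let $q_c$ and $s_c$ be the sums of $d_j$ and $s_j$ over the class, and let $L_c$ be its largest $L_j$. Define

$$g(u;k,s)=\frac{k(p-n)_+}{s}\,u+\min\big\{u,\ \sigma\sqrt{ku},\ \sigma^2s\,\ell\big\},\qquad 
\ell=\begin{cases}1/(n-p-1),&n\ge p+2,\\ \log\!\big(2+\frac{ku}{\sigma^2s^2}\big),&n=p+1,\\ \infty,&n\le p,\end{cases}$$

with $g=0$ when $s=0$.

**Theorem 1 (Rate at every sample size).** *Let $n\ge1$ and $\rho\ge0$. If some block has $m_j\ge1$ and $\nu_j\le0$, then $\mathfrak M_n(\rho)=\infty$. Otherwise $\mathfrak M_n(0)=\sum_jV_j$, and*

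$$\mathfrak M_n(\rho)\ \asymp\ \sum_jV_j+\sum_{c}L_c\,g(\rho^2;q_c,s_c),\tag{2}$$

*where the last sum runs over the nonempty classes.*

The first term of $g$ is the part of the departure that the design cannot see. The second is the cost of estimating the rest. The factor $L_c$ measures how both errors are amplified in the equivariant fit. For $n\ge2p+2$, formula (2) reduces to the rate in (1).

### 3.2 Effective noise and the sharp constant

Suppose that block $j$ has a departure of squared norm $u$ and can be estimated without bias, with variance $t$ per coordinate. Optimal shrinkage of the departure then gives risk $f_j(t)$ below. The remaining error adds $f_j(t)/d_j$ to the noise of each output. With $z$ samples, this suggests the equations

$$f_j(t)=r_jt+\frac{s_jt\,u}{s_jt+u},\qquad zt=\sigma^2+\frac{f_j(t)}{d_j},\tag{3}$$

where $0/0=0$. The function $(\sigma^2+f_j(t)/d_j)/t$ decreases strictly from $\infty$ to $\kappa_j$. So for $z>\kappa_j$ there is a unique solution $t>0$, found by solving a quadratic. Let $\varphi_j(z,u)$ be the value of $f_j$ there. The least favorable departure divides its energy among the blocks:

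$$\Phi(z)=\max\Big\{\sum_j\varphi_j(z,u_j):u_j\ge0,\ \sum_ju_j\le\rho^2\Big\}.$$

Set $\Phi(z)=\infty$ for $z\le\kappa_*$.

**Theorem 2 (Sharp minimax risk).** *There are absolute constants $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-8}$ and $p\ge\varepsilon^{-3}$, then for all groups, representations, $\rho\ge0$ and $\sigma>0$,*

$$(1-C\varepsilon)\,\Phi\big((1+\varepsilon)n\big)\ \le\ \mathfrak M_n(\rho)\ \le\ (1+C\varepsilon)\,\Phi\big((1-\varepsilon)n\big).$$

The shift in sample size matters only near the two critical values $\kappa_*$ and $p$.

**Corollary 3.** *Fix $\delta>0$. Suppose that $n-\kappa_*\ge\delta n$, and that either $|n-p|\ge\delta n$ or $\rho^2\le\sigma^2/\delta$. Then, as $n,p\to\infty$,*

$$\mathfrak M_n(\rho)=\big(1+O_\delta(n^{-1/8}+p^{-1/3})\big)\,\Phi(n).$$

*In particular, this holds throughout the range $n\ge2p+2$ of (1).*

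For the upper bound, we turn any pilot estimator into an exactly unbiased one at a cost of $d_j$ samples. Alternating this step with shrinkage drives the risk to the fixed point (3). For the lower bound, the same construction bounds both components of a Gaussian posterior variance from above. A degrees-of-freedom inequality bounds a weighted sum of them from below, so both upper bounds must be nearly attained. Irreducibles of large dimension need a separate, direct argument. The proofs are in Appendices C and D.

## 4 Consequences

**A strict gain over shrinking least squares.** Take $q=1$, $n=2p+2$, $r=o(p)$ and $\rho=\sigma=1$. In the limit, (1) places the minimax risk in $[1/27,1]$, and its estimator has worst-case risk $1/2$. Corollary 3 gives $\mathfrak M_n\to\sqrt2-1\approx0.414$.

**Convolutions.** Let a cyclic group of odd order $p\ge3$ shift both input and output. There is one block with $(d,e,m)=(1,1,1)$, and there are $(p-1)/2$ with $(2,2,1)$. The risk is finite exactly when $n\ge3$, and

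$$\mathfrak M_n(0)=\sigma^2\Big(\frac1{n-2}+\frac{p-1}{n-1}\Big),\qquad \mathfrak M_n(\rho)\asymp\frac{\sigma^2p}{n}+\rho^2\quad(3\le n\le p/2).$$

**Regimes absent from (1).** Suppose all blocks are light. For $n\le2p/3$, the departure term in (2) has order $\rho^2\max_jL_j$, which can exceed $\rho^2$ by an arbitrarily large factor. At $n=p$ it has order $\min\{\rho^2,\sigma\rho\sqrt q\}$. At $n=p+1$ it grows logarithmically as $\rho\to\infty$. It is bounded in $\rho$ only from $n=p+2$ on.

## 5 Conclusion

Under isotropic Gaussian design, the price of approximate equivariance is now known up to constants at every sample size. Its leading constant is known in high dimension outside two critical windows. Both depend on the dimensions and multiplicities of the irreducibles, and not only on $r$ and $s$. Anisotropic designs and adaptation to an unknown radius are not treated here.

## A Extended related work

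**Approximate symmetry.** The model and projected shrinkage are due to Anonymous (2027). For underdetermined designs, that paper also expresses finiteness, and the risk of restricted least squares, through moments of a restricted Gram matrix. It evaluates the leakage for scalar output. Lemma 4 evaluates the variance and bounds the leakage for every representation. Our Gaussian priors are those of Finzi et al. (2021). Mohammad et al. (2026) compare the risks of enforcing different subgroups of a cyclic group.

**Exact symmetry.** Elesedy and Zaidi (2021) compute the gain from projecting a least-squares fit. Tahmasebi and Weber (2026) relate the identification of equivariant dynamical systems to irreducible multiplicities. Finite risk can require more samples than identification.

**Minimax estimation.** For $q=1$ and $r=0$, $\Phi$ is the Marchenko–Pastur formula of Dicker (2016). Comparing minimax and Gaussian Bayes risks, as in Lemma 5, is classical and also underlies Pathak et al. (2024). The work here lies in evaluating the two sides. Lemma 6(a) adapts the leverage argument of Mourtada (2022).

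**Debiasing.** Equation (3) has the form of a state evolution fixed point (Bayati and Montanari, 2011). Isolating one Gaussian covariate by conditioning is familiar from the debiased Lasso (Bellec and Zhang, 2019). We use these ideas, but no theorem from either paper.

## B Extended background

Besides standard Wishart identities, we use four published facts.

**(F1)** (Gill and Levit, 1995.) In a Gaussian linear model with Fisher information $\mathcal I$, take a compactly supported $C^1$ prior density with Fisher information $\mathcal J$. Every estimator has Bayes squared error at least $\operatorname{tr}(\mathcal I+\mathcal J)^{-1}$.

**(F2)** (Sion, 1958.) For a biaffine function on a product of finite-dimensional convex sets, one of them compact, the infimum and supremum commute.

**(F3)** (Davidson and Szarek, 2001, Theorem II.13.) For $n\le p$, the smallest singular value of a standard Gaussian $p\times n$ matrix has mean at least $\sqrt p-\sqrt n$.

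**(F4)** (Halko et al., 2011, Proposition A.3.) Let $W$ be a standard $s\times s$ Wishart matrix with $s+D$ degrees of freedom, where $D\in\{0,1\}$. Then $\mathbb P(\lambda_{\min}(W)\le y)\lesssim(sy)^{(D+1)/2}$.

## C Proofs for the rate

When working in one block we drop the index $j$, so that $\Theta\in\mathbb R^{d\times p}$. Write $U=P_\perp\Theta$ and $S=XX^\top$. Let $\mathcal S$ be the operator $\Theta\mapsto\Theta S$, and let $\Gamma$ be its compression to $\mathcal E$.

### C.1 Restricted least squares

Let $B_X(\Theta)=\Gamma^{-1}P\mathcal S\Theta$ be the least-squares fit in $\mathcal E$ to the noiseless responses $\Theta X$.

**Lemma 4.** *Let $m\ge1$. If $\nu\le0$, then $\Gamma$ is singular or $\mathbb E\operatorname{tr}\Gamma^{-1}=\infty$. If $\nu>0$, then $\operatorname{tr}\Gamma^{-1}=de\sum_{i=1}^m1/\zeta_i$ with each $\zeta_i\sim\chi^2_{\nu+2}$, and*

$$\mathbb E\|B_X(U)\|^2\le\frac{r+3e}{\nu}\|U\|^2\le\frac{4r}\nu\|U\|^2 .$$

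*Hence least squares restricted to $\mathcal E$ (RLS) has risk at most $V+\big(1+\frac{r+3e}\nu\big)\|U\|^2$.*

For $m=0$, RLS is the zero estimator and has risk $\|U\|^2$.

*Proof.* The algebra $\mathbb D=\operatorname{End}_G(\mathcal V)$ is closed under transposition, and its symmetric elements are scalars. It therefore has a basis $\iota_1,\dots,\iota_e$ with $\langle\iota_\alpha v,\iota_\beta v\rangle=\delta_{\alpha\beta}\|v\|^2$. In suitable orthonormal input coordinates, $X$ consists of $X_1,\dots,X_m\in\mathbb R^{d\times n}$ and remaining rows $X_0$, and

$$\mathcal E=\{(c_1,\dots,c_m,0):c_i\in\mathbb D\}.\tag{4}$$

If $nd<r$, then $\Gamma$ is singular. In that case $\nu\le0$, because $e$ divides $nd-r$. Assume now that $nd\ge r$.

The space $\mathcal W_i=\sum_{l\ne i,\,l\ge1}\mathbb DX_l$ almost surely has codimension $nd-e(m-1)=\nu+2$ in $\mathbb R^{d\times n}$. Its orthogonal complement is $\mathbb D$-invariant. Let $X_i'$ be the projection of $X_i$ on that complement, and put $\zeta_i=\|X_i'\|^2$. The $i$th fitted coefficient of a response $w$ is

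$$c_i(w)=\sum_\alpha\iota_\alpha\langle\iota_\alpha X_i',w\rangle/\zeta_i .$$

Taking $w$ to be white noise gives the trace formula. Its mean is $dr/\nu$ if $\nu>0$ and is infinite otherwise.

Write $UX=\sum_{l=0}^mU_lX_l$, where $U_l\perp\mathbb D$ for $l\ge1$. For $l\ne l'$, the product $\langle c_i(U_lX_l),c_i(U_{l'}X_{l'})\rangle$ changes sign with $X_l$, so it has mean zero. We may therefore treat each $w=U_lX_l$ separately. Note that $\mathbb E\|w\|^2=n\|U_l\|^2$.

For $i\ne l$, integrating over $X_i$ gives

$$\mathbb E\|c_i(w)\|^2=\frac{de}{\nu(\nu+2)}\,\mathbb E\|\operatorname{proj}_{\mathcal W_i^\perp}w\|^2 .$$

The orthogonal maps commuting with $\mathbb D$ act transitively on the unit sphere of any $\mathbb D$-invariant subspace. For $l=0$, the last expectation is therefore $\frac{\nu+2}{nd}\mathbb E\|w\|^2$, and the sum over $i$ is $r\|U_0\|^2/\nu$. For $l\ge1$, condition on $X_l$ and work in $(\mathbb DX_l)^\perp$. The expectation is at most $\frac{\nu+2}{nd-e}\mathbb E\|w\|^2$. So the sum over $i\ne l$, if nonempty, is at most

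$$\frac{r-e}{\nu}\cdot\frac{nd}{nd-e}\|U_l\|^2\le\frac r\nu\|U_l\|^2 .$$

It remains to treat $i=l$. The direction $\theta=X_l'/\sqrt{\zeta_l}$ is uniform on the sphere of $\mathbb R^{d\times n}$ and independent of $\zeta_l$. The coordinate of $c_l(w)$ along $\iota_\alpha$ is

$$\langle\iota_\alpha\theta,U_l\theta\rangle+\langle U_l^\top\iota_\alpha\theta,\,X_l-X_l'\rangle/\sqrt{\zeta_l}.$$

The first term is a traceless quadratic form, with second moment at most $2\|U_l\|^2/(d(nd+2))$. The second is centered given $\mathcal W_l$ and $X_l'$, with second moment at most $\|U_l\|^2/(d\nu)$. Thus $\mathbb E\|c_l(w)\|^2\le3e\|U_l\|^2/\nu$. ∎

### C.2 Reduction to single blocks

For a block, let $R^+(u)$ be the infimum of $v+wu$ over all $v,w\ge0$ for which some estimator has risk at most $v+w\|U\|^2$ at every $\Theta$. Define also

$$R^-(u)=\mathbb E\operatorname{tr}\big(\mathcal S/\sigma^2+(s/u)P_\perp\big)^{-1},\qquad\vartheta=1+9/\sqrt s .$$

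If $u=0$ or $s=0$, set instead $R^-(u)=\sigma^2\mathbb E\operatorname{tr}\Gamma^{-1}$ and $\vartheta=1$. The inverse of a singular operator has infinite trace.

**Lemma 5.** *With suprema over $u_j\ge0$ such that $\sum u_j\le\rho^2$,*

$$\sup\sum_jR_j^-(u_j)/\vartheta_j\ \le\ \mathfrak M_n(\rho)\ \le\ \sup\sum_jR_j^+(u_j).$$

*Proof.* Averaging estimators shows that the attainable pairs $(v_j,w_j)$ form a convex set. Estimating the blocks separately gives $\mathfrak M_n\le\inf_{(v,w)}\sup_u\sum_j(v_j+w_ju_j)$. Apply (F2).

For the lower bound, give the $U_j$ independent priors with densities proportional to $(1-\|U_j\|^2/u_j)_+^\alpha$, where $\alpha=1+\sqrt{s_j}$. Take $U_j=0$ if $u_js_j=0$. A beta integral shows that the Fisher information is the identity times

$$\frac{\alpha(s_j+2\alpha)}{(\alpha-1)u_j}\le\frac{\vartheta_js_j}{u_j}.$$

On $\mathcal E$ use an independent prior of the same form. Apply (F1) conditionally on $X$, let the radius on $\mathcal E$ tend to infinity, and use monotone convergence. ∎

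Taking all $u_j=0$ and using Lemma 4 proves the assertions of Theorem 1 about infinite risk and about $\mathfrak M_n(0)$. From now on, $\nu>0$ whenever $m\ge1$.

**Lemma 6.** *Let $\mathcal A\succeq0$ be deterministic and $\mathcal C=(\mathcal S/\sigma^2+\mathcal A)^{-1}$. Put $b_0=\mathbb E\operatorname{tr}P\mathcal C$, $b_1=\mathbb E\operatorname{tr}P_\perp\mathcal C$ and $b=b_0+b_1$.*

*(a) If $b<\infty$, then $dp-\mathbb E\operatorname{tr}\mathcal A\mathcal C\le(n+1)\,b/(\sigma^2+b/d)$.*

*(b) If $m\ge1$ and $\mathcal A=\tau^{-2}P_\perp$, then $b_0\ge V$ and*

$$b_0\ge\big(\sigma^2+\tau^2(\sqrt p-\sqrt n)_+^2\big)\frac{dr}{\nu+2}-r\tau^2 .$$

*Proof.* (a) Add an independent covariate $x$, and mark the resulting operators with a prime. Let $\mathsf x$ be the map $\Theta\mapsto\Theta x$. The $d\times d$ matrix $K=\mathsf x\,\mathcal C\,\mathsf x^*$ has expected trace $b$. Since $\mathcal C'\preceq\mathcal C$, exchangeability and the Woodbury identity give

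$$dp-\mathbb E\operatorname{tr}\mathcal A\mathcal C\le\sigma^{-2}\,\mathbb E\operatorname{tr}\mathcal S'\mathcal C'=(n+1)\,\mathbb E\operatorname{tr}K(\sigma^2+K)^{-1}.$$

Apply Jensen's inequality to the eigenvalues of $K$.

(b) On $\mathcal E$, the operator $P\mathcal CP$ is the inverse of the quadratic form

$$A\mapsto\min_{W\in\mathcal E^\perp}\big\{\|(A+W)X\|^2/\sigma^2+\|W\|^2/\tau^2\big\}.$$

Taking $W=0$ gives $b_0\ge V$. Minimizing over all $W$ instead adds $\tau^2I$ to the inverse. The resulting form is

$$\operatorname{tr}AX(\sigma^2+\tau^2X^\top X)^{-1}X^\top A^\top\le\frac{\|AX\|^2}{\sigma^2+\tau^2w},\qquad w=\lambda_{\min}(X^\top X).$$

Hence $b_0+r\tau^2\ge\mathbb E(\sigma^2+\tau^2w)\operatorname{tr}\Gamma^{-1}$. By Cauchy–Schwarz, $\mathbb E[w/\zeta_i]\ge(\mathbb E\sqrt w)^2/(\nu+2)$. Conclude with Lemma 4 and (F3). ∎

### C.3 The scalar resolvent

For $N,s\ge1$ and $\lambda>0$, let $b(N,s,\lambda)=\mathbb E\operatorname{tr}(W+\lambda)^{-1}$, where $W$ is standard $s\times s$ Wishart with $N$ degrees of freedom.

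**Lemma 7.** *With $b=b(N,s,\lambda)$ and $D=N-s$,*

$$\frac{s}{\lambda+\frac{N+1}{1+b}}\le b\le\frac{s}{\lambda+\frac{N-1}{1+b}},\tag{5}$$

$$b\asymp(-D)_+/\lambda+\min\{s/\lambda,\ \sqrt{s/\lambda},\ s\ell\}.\tag{6}$$

*Here $\ell=1/(D-1)$ for $D\ge2$, $\ell=\log(2+1/(\lambda s))$ for $D=1$, and $\ell=\infty$ for $D\le0$.*

*Proof.* The left side of (5) is Lemma 6(a) with $d=\sigma=1$. For the right side, put $Q=(W+\lambda)^{-1}$ and $T=\operatorname{tr}Q$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}QW=Nb-\mathbb E\operatorname{tr}Q^2W-\mathbb E[T\operatorname{tr}QW].$$

Now use $\operatorname{tr}QW=s-\lambda T$, $\operatorname{tr}Q^2W\le T$ and $\mathbb ET^2\ge b^2$. This proves (5), which is equivalent to

$$\lambda b^2+(D-1+\lambda)b\le s\le\lambda b^2+(D+1+\lambda)b.\tag{7}$$

Together with $b\le s/\lambda$, this gives (6) when $D\ge2$, and also when $D\in\{0,1\}$ and $\lambda s\ge1$.

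Let $D\in\{0,1\}$ and $\lambda s<1$. The right side of (6) then has the order of $s\,\mathbb E(\chi^2_{D+1}+\lambda s)^{-1}$, which settles $s=1$. For $s\ge2$, a Schur complement gives

$$Q_{11}\ge(\lambda+\chi^2_{D+1}+\lambda\eta)^{-1},$$

where $\eta\sim\chi^2_{s-1}/\chi^2_{D+2}$ is independent of the $\chi^2_{D+1}$ variable. Since $\mathbb P(\eta\le2s)\gtrsim1$, the lower bound follows. For the upper bound, interlacing gives

$$b\le\int_0^\infty\frac{\mathbb P(\lambda_{\min}(W)\le y)}{(\lambda+y)^2}\,dy+b(N,s-1,\lambda).$$

By (F4), the integral has at most the required order. By (7), the last term is at most $\sqrt{s/\lambda}$ if $D=0$, and at most $s$ if $D=1$.

For $D<0$, use $b=|D|/\lambda+b(s,N,\lambda)$. The upper bound follows, as does the lower bound when $|D|\ge s/2$. Otherwise $N\asymp s$, and we use $|D|/\lambda+N/|D|\ge2\sqrt{N/\lambda}$. ∎

Define $H_d(u)=\sigma^2d\,b(n,p,\sigma^2dp/u)$, with $H_d(0)=0$. This function is increasing and concave, and $H_d(u)=dH_1(u/d)\asymp g(u;d,dp)$. Counting zero eigenvalues and applying Jensen's inequality give

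$$\max\Big\{\frac{(p-n)_+}{p}u,\ \Big(\frac1u+\frac n{\sigma^2dp}\Big)^{-1}\Big\}\le H_d(u)\le u.\tag{8}$$

A light block has $dp/2\le s\le dp$, so $g(u;d,s)\asymp H_d(u)$. Moreover,

$$r/\nu\le6\quad\text{for a light block with }m\ge1\text{ and }n\ge2p/3,\tag{9}$$

because $r\le3nd/4$, and $\nu>0$ implies $\nu\ge(nd-r)/2$.

### C.4 The rate in one block

**Proposition 8.** *Every block satisfies $R^+(u)\lesssim V+L\,g(u;d,s)\lesssim R^-(u)$.*

*Proof.* The case $us=0$ follows from Lemma 4, so let $u,s>0$.

**Blocks with $m=0$ or $d=1$.** Minimize $\|Y-\Theta X\|^2+\lambda\|P_\perp\Theta\|^2$ with $\lambda=\sigma^2s/u$. By rotational invariance, the risk has the form $v+w\|U\|^2$. Averaging over $U\sim N(0,(u/s)I)$ gives $v+wu=R^-(u)$, so $R^+\le R^-$.

If $m=0$, then $R^-=H_d$. If $d=1$, invert $S+\lambda P_\perp$ in blocks. The Schur complement is $W+\lambda$, where $W$ is $s\times s$ Wishart with $n-m$ degrees of freedom. The trace of the inverse is

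$$\operatorname{tr}\Gamma^{-1}+\operatorname{tr}(W+\lambda)^{-1}(I+FF^\top),$$

where $F$ is the regression coefficient of the last $s$ rows of $X$ on the first $m$. Given those $m$ rows, $F$ is independent of $W$ and $\mathbb EFF^\top=(\operatorname{tr}\Gamma^{-1})I$. Hence

$$R^-(u)=V+L\sigma^2\,b(n-m,s,\sigma^2s/u),\tag{10}$$

and (6) applies. The remaining blocks have $d\ge2$ and $m\ge1$, and they are light.

**Lower bound.** We have $R^-\ge V$ by Lemma 6(b), and $R^-\ge H_d$ because $(s/u)P_\perp\preceq(dp/u)I$. By (9), this suffices when $n\ge2p/3$. Otherwise (8) gives $R^-\ge u/3$, and Lemma 6(b) with $\tau^2=u/s$ gives $R^-\ge ur/(90\nu)-u$. Together these give $R^-\gtrsim Lu$.

**Upper bound.** RLS gives $R^+\le V+4Lu$. By (8), this suffices if $n\le0.9p$ or $u\le\sigma^2dp/n$. In the remaining case $n>0.9p$ and $H_d(u)\ge\sigma^2dp/(2n)$. We fit the equivariant part on the well-measured input directions, and shrink toward that fit on the others.

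Put $k=\lceil2p/3\rceil$ if $p\ge3$, and $k=1$ if $p=2$. Then $k\le n$ and $p-k\ge p/5$. Let $w_1\ge\dots\ge w_p$ be the eigenvalues of $S$, and let $\Pi$ project on the top $k$ eigenvectors. We claim that

$$\varsigma:=\frac1k\,\mathbb E\sum_{i\le k}w_i^{-1}\lesssim\frac1n .$$

If $n\ge k+2$, interlacing with a $k\times k$ principal submatrix gives $\varsigma\le1/(n-k-1)\lesssim1/n$. Otherwise $n=p=k+1\le7$, and only finiteness is needed. The joint eigenvalue density is then proportional to $\prod_i w_i^{-1/2}e^{-w_i/2}\prod_{i<l}(w_i-w_l)$, and its factor $w_{p-1}-w_p$ absorbs $1/w_{p-1}$.

Write $\widetilde\Theta=YX^\top S^+\Pi=\Theta\Pi+\Delta$. Using extra randomness, draw $Z$ from the law of a standard Gaussian $p\times k$ matrix conditioned to have the same range as $\Pi$. Then $Z$ is standard Gaussian and independent of the eigenvalues. Given $Z$, the rows of $\Delta$ are uncorrelated, with covariance $\sigma^2\varsigma\Pi$. Put

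$$\widehat A=B_Z(\widetilde\Theta)=P\Theta+B_Z(U)+B_Z(\Delta).$$

We have $\mathbb E\|B_Z(U)\|^2\le24\|U\|^2$ for all $U\in\mathcal E^\perp$. For $p\ge3$, this is Lemma 4 and (9) with $k$ samples. The corresponding $\nu$ is positive, because $kd-r>0$, and $kd-r\ge5p/6>2$ when $e=1$. For $p=2$ we have $d=2$ and $m=1$, so $\|AZ\|^2=\|A\|^2\|Z\|^2/2$ on $\mathcal E$, which gives $\|B_Z(U)\|^2\le2\|U\|^2$. Since $B_Z$ is the identity on $\mathcal E$, it follows that

$$\mathbb E\|\Delta\|^2+\mathbb E\|B_Z(\Delta)\|^2\le\sigma^2\varsigma\,(dk+r+24s)\lesssim\sigma^2dp/n .$$

With $\lambda=\sigma^2dp/u$, define

$$\widehat\Theta=\widetilde\Theta+\big[\widehat A+(Y-\widehat AX)X^\top(S+\lambda)^{-1}\big](I-\Pi).$$

In terms of the contraction $\Psi=\lambda(S+\lambda)^{-1}(I-\Pi)$, its error is

$$\Delta+B_Z(\Delta)\Psi+(B_Z(U)-U)\Psi+\Xi X^\top(S+\lambda)^{-1}(I-\Pi).$$

The last term has mean square at most $H_d(u)$. Rotational invariance on the kernel of $\Pi$ gives

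$$\mathbb E[\Psi^2\mid Z]\preceq\frac{\lambda\,b(n,p,\lambda)}{p-k}I\preceq\frac{5H_d(u)}uI .$$

The risk is therefore at most a constant times $H_d(u)(1+\|U\|^2/u)$. ∎

*Proof of Theorem 1.* Since $\vartheta_j\le10$, Lemma 5 and Proposition 8 give

$$\mathfrak M_n(\rho)\asymp\sum_jV_j+\sup_u\sum_jL_j\,g(u_j;d_j,s_j).$$

Up to a factor of two, each class may use the whole budget $\rho^2$. Note that $g$ is homogeneous of degree one in $(u,k,s)$.

The heavy blocks are identical, and for them $g$ is comparable to the concave function $\sigma^2b(n-m,s,\sigma^2s/u)$. Equal allocation is thus optimal up to constants, which gives $L_c\,g(\rho^2;q_c,s_c)$.

For the light blocks, replace $g$ by $H_{d_j}$. If $n\ge2p/3$, all $L_j$ lie in $[1,7]$, and concavity gives $\sup\sum_jH_{d_j}(u_j)=H_{q_c}(\rho^2)$. If $n<2p/3$, then $H_d(u)\asymp u$, and the supremum has order $L_c\rho^2$. Both values have order $L_c\,g(\rho^2;q_c,s_c)$. ∎

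## D Proofs for the sharp constant

### D.1 Exact debiasing and iterated shrinkage

A *risk bound* is a function $F(\Theta)=v+w_0\|P\Theta\|^2+w_1\|P_\perp\Theta\|^2$ with nonnegative coefficients.

**Lemma 9.** *Let $N\ge d+2$, and suppose that an estimator using $N-d$ samples has risk bound $F$. Then there is an unbiased estimator $\widetilde\Theta$ using $N$ samples such that*

$$\mathbb E\|P(\widetilde\Theta-\Theta)\|^2\le rT,\qquad\mathbb E\|P_\perp(\widetilde\Theta-\Theta)\|^2\le sT,\qquad T=\frac{\sigma^2+F(\Theta)/d}{N-d-1}.$$

*Proof.* In the coordinates (4), divide the columns of $\Theta$ into $m$ groups of width $d$ and $p-md$ singletons. The projector $P$ acts groupwise, so setting one group to zero cannot increase $F$.

Fix a group $i$ of width $h$, with design rows $X_i$. The subscript $-i$ denotes the other groups. As a measurable function of $X_i$, choose an $N\times(N-d)$ matrix $Q$ with orthonormal columns and $X_iQ=0$. Take the responses $YQ$ and the design $X_{-i}Q$, completed by fresh Gaussian rows in group $i$. Given $X_i$, this is a sample of size $N-d$ from the model with group $i$ of $\Theta$ set to zero. Let $\Theta^\flat$ be the given estimator on this sample, and put $\Delta=(\Theta-\Theta^\flat)_{-i}$. Then $\Delta$ is independent of $X_i$, and $\mathbb E\|\Delta\|^2\le F(\Theta)$. Define

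$$\widetilde\Theta_i=(Y-\Theta^\flat_{-i}X_{-i})X_i^+=\Theta_i+(\Delta X_{-i}+\Xi)X_i^+ .$$

Since $Q^\top X_i^+=0$, the matrices $X_{-i}X_i^+$ and $\Xi X_i^+$ are independent of $\Delta$ given $X_i$. Thus $\widetilde\Theta_i$ is unbiased, with covariance

$$\frac{\Sigma\otimes I_h}{N-h-1},\qquad\Sigma=\sigma^2I_d+\mathbb E\Delta\Delta^\top .$$

Put $T_i=\operatorname{tr}\Sigma/(d(N-h-1))\le T$. The total variance of the group is $dhT_i$. Each $\iota_\alpha$ is an orthogonal matrix, so the variance along each equivariant direction $\iota_\alpha/\sqrt d$ is exactly $T_i$. Both components therefore have variance $T_i$ times their dimension. Sum over the groups. ∎

Fix $t>0$, $\omega_0\in(0,\infty]$ and $\omega_1\in[0,\infty)$, and put

$$a_i=\frac{\omega_i}{\omega_i+t},\qquad f=(ra_0+sa_1)t,\qquad z=\frac{\sigma^2+f/d}{t}.$$

The *value* of a risk bound is $v+w_0r\omega_0+w_1s\omega_1$. When $\omega_0=\infty$, we set $a_0=1$, require $w_0=0$, and omit the middle term.

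**Lemma 10.** *Let $\gamma>0$ be below a small absolute constant, and let $z\ge d\gamma^{-3}$. Suppose that $\omega_0=\infty$ or that $\omega_0,\omega_1\le t/\gamma$. With at least $(1+3\gamma)z$ samples, some estimator has errors in $\mathcal E$ and $\mathcal E^\perp$ with risk bounds of values at most $ra_0t$ and $sa_1t$.*

*Proof.* We first find an estimator using $N_0=\lceil(1+2\gamma)z\rceil$ samples whose value is at most $10\gamma^{-2}(d\sigma^2+f)=10\gamma^{-2}dzt$.

- If $\omega_0,\omega_1\le t/\gamma$, the zero estimator has value at most $(1+1/\gamma)f$.
- If $\omega_0=\infty$ and $p\le(1+\gamma)z$, least squares has risk $\sigma^2dp/(N_0-p-1)\le4d\sigma^2/\gamma$.
- Otherwise $s(1-a_1)=dp-f/t\ge d(p-z)\ge\gamma dp/2$, so $s\omega_1=sa_1t/(1-a_1)\le2f/\gamma$. Also $r\le dz$, so $\nu\ge\gamma dz\ge\gamma r$ at sample size $N_0$. RLS then has value at most $d\sigma^2/\gamma+(1+4/\gamma)2f/\gamma$.

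Now repeatedly add $d$ samples, apply Lemma 9, and form $a_0P\widetilde\Theta+a_1P_\perp\widetilde\Theta$. Its two errors have the risk bounds

$$a_0^2rT+(1-a_0)^2\|P\Theta\|^2,\qquad a_1^2sT+(1-a_1)^2\|P_\perp\Theta\|^2 .$$

If $\bar T$ is the value of $T$, their values are $ra_0t+ra_0^2(\bar T-t)$ and $sa_1t+sa_1^2(\bar T-t)$.

Suppose the previous total value is at most $f+y\,dzt$, with $y\ge0$. Since $N-d-1\ge(1+\gamma)z$,

$$\bar T-t\le t\,\frac{y-\gamma}{1+\gamma}.$$

As $ra_0^2+sa_1^2\le dz$, each step replaces $y$ by $y/(1+\gamma)$. After $O(\gamma^{-1}\log(1/\gamma))$ steps we have $y\le\gamma$, and the next step has $\bar T\le t$. Because $z\ge d\gamma^{-3}$, at most $(1+3\gamma)z$ samples have been used. ∎

In the rest of the appendix, $t$ solves (3), $f=\varphi(z,u)$, and $a=u/(u+st)$, with $a=0$ if $s=0$. Thus $f=rt+ast$. When $s>0$,

$$ast=(1-a)u,\qquad t(z-\kappa)=\sigma^2+\frac{(1-a)u}d,\qquad f=\frac{\sigma^2r+(1-a)uz}{z-\kappa}.\tag{11}$$

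If $d>\varepsilon^{-2}$, then $r\le4p/d$ gives

$$r\le5\varepsilon^4s.\tag{12}$$

### D.2 Upper bound in Theorem 2

Let $z=(1-\varepsilon)n$. We may assume $z>\kappa_*$, which implies that every $\nu_j>0$. By Lemma 5, it suffices to show $R^+(u)\le(1+C\varepsilon)f$ in each block.

**Case $d\le\varepsilon^{-2}$.** Apply Lemma 10 with $\gamma=\varepsilon/3$, $\omega_0=\infty$ and $\omega_1=u/s$, taking $\omega_1=0$ if $s=0$. It gives $R^+(u)\le f$.

**Case $d>\varepsilon^{-2}$ and $a\le\varepsilon$.** We have $\nu/d\ge n-\kappa-1\ge z-\kappa$. By Lemma 4 and (11),

$$R^+(u)\le\frac{\sigma^2r+(z+3)u}{z-\kappa}\le(1+C\varepsilon)f .$$

**Case $d>\varepsilon^{-2}$ and $a>\varepsilon$.** By (12), $r\le5\varepsilon^3as$. Hence $\sigma^2r/n\le rt\le5\varepsilon^3u$ and $\kappa\le5\varepsilon^3z$. Compute the RLS estimate $\widehat A$ from $\lfloor\varepsilon n/2\rfloor$ samples, for which $\nu/d\ge\varepsilon n/3$. At $\|U\|^2=u$, its risk bound is at most

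$$\frac{3\sigma^2r}{\varepsilon n}+\Big(1+\frac{12\kappa}{\varepsilon n}\Big)u\le(1+75\varepsilon^2)u .$$

On the other $N\ge z+1$ samples, run ridge regression centered at $\widehat A$, with $\lambda=\sigma^2dp/u$. Its conditional risk is $v+w\|\Theta-\widehat A\|^2$, where $v+wu=\sigma^2db$ and $b=b(N,p,\lambda)$. So $R^+(u)\le(1+75\varepsilon^2)\sigma^2db$.

Put $t'=\sigma^2(1+b)/z$. By (5),

$$\sigma^2db\le\frac{dp\,t'u}{dp\,t'+u}\le rt'+\frac{st'u}{st'+u}=f(t').$$

Thus $z\le(\sigma^2+f(t')/d)/t'$. This forces $t'\le t$, and so $\sigma^2db\le f$. ∎

### D.3 Lower bound in Theorem 2

Let $z=(1+\varepsilon)n$. We may assume that the minimax risk is finite, so $n\ge\kappa_*$. We first prove

$$R^-(u)\ge(1-8\varepsilon)f\qquad(u,s>0).\tag{13}$$

**Case $d\le\varepsilon^{-2}$.** Take the Gaussian prior with coordinate variances $\omega_0=t/\varepsilon$ on $\mathcal E$ and $\omega_1=\min\{u/s,t/\varepsilon\}$ on $\mathcal E^\perp$. Let $a_0,a_1,f',z'$ be the quantities of Lemma 10 for these variances and this $t$. Then $f'\ge f/(1+\varepsilon)$, and hence $z'\ge n$.

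Put $\gamma=\varepsilon^2$, so that $z'\ge\varepsilon^{-8}\ge d\gamma^{-3}$. Let $b_0,b_1$ be the expected posterior variances of the two components with $N=\lceil(1+3\gamma)z'\rceil$ samples. Both the sample size and the prior precision have increased, so $R^-(u)\ge b_0+b_1$.

The posterior mean is optimal for each component, and the value of a risk bound is its prior mean. Lemma 10 therefore gives

$$\delta_0:=ra_0t-b_0\ge0,\qquad\delta_1:=sa_1t-b_1\ge0 .$$

Since $a_it/\omega_i=1-a_i$, Lemma 6(a) with $b\le f'$ gives

$$\frac{f'}t+\frac{\delta_0}{\omega_0}+\frac{\delta_1}{\omega_1}=dp-\frac{b_0}{\omega_0}-\frac{b_1}{\omega_1}\le\frac{N+1}{z'}\cdot\frac{f'}t\le(1+4\gamma)\frac{f'}t .$$

Both $\omega_i$ are at most $t/\varepsilon$, so $\delta_0+\delta_1\le4\varepsilon f'$. This proves (13).

**Case $d>\varepsilon^{-2}$.** We may assume $R^-(u)\le f$. Apply Lemma 6 with $\mathcal A=\tau^{-2}P_\perp$ and $\tau^2=u/s$. Since $n+1\le z$, part (a) gives $dp-b_1/\tau^2\le f/t=r+as$. Therefore

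$$b_1\ge(1-a)u=f-rt .$$

If $rt\le\varepsilon f$, we are done. Otherwise $r>\varepsilon as$, so (12) gives $a<5\varepsilon^3$ and $\tau^2=at/(1-a)\le6\varepsilon^3t$. By (11), $t(z-\kappa)\le\sigma^2+\tau^2p$. Using also $z-\kappa\ge\varepsilon n$,

$$\sigma^2+\tau^2(\sqrt p-\sqrt n)_+^2\ge(1-\varepsilon)(\sigma^2+\tau^2p)-\tau^2n/\varepsilon\ge(1-7\varepsilon)\,t(z-\kappa).$$

Finally, $(\nu+2)/d\le n+1-\kappa\le z-\kappa$. Part (b) now gives $b_0\ge(1-8\varepsilon)rt$, which proves (13).

**Combining the blocks.** Take an allocation attaining $\Phi(z)$ and apply Lemma 5, after setting $u_j=0$ in the blocks with $s_j<\varepsilon^{-2}$. Below, $f$ refers to the original allocation.

- If $u>0$ and $s\ge\varepsilon^{-2}$, use (13) and $\vartheta\le1+9\varepsilon$.
- If $u=0$, then $V\ge\sigma^2r/(z-\kappa)=f$.
- If $s<\varepsilon^{-2}\le\varepsilon p$, then $d=1$, $r\ge(1-\varepsilon)p$ and $z-p\ge n-r>0$. Since $f\le pt$, equation (3) gives $f\le\sigma^2p/(z-p)\le V/(1-\varepsilon)$.

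Summing over the blocks completes the proof. ∎

### D.4 Proof of Corollary 3

In one block, put $y=\sigma^2/t$, $A=as/d$ and $B=(1-a)s/d$. Then $z-\kappa=y+A$ and $z-p=y-B$. At fixed $u$,

$$-t\frac{dz}{dt}=y+a(1-a)\frac sd\ge y+\tfrac12\min\{A,B\}\ge\tfrac12\min\{z-\kappa,|z-p|\}.$$

Since $At\le\rho^2$, we also have $y\ge(z-\kappa)\sigma^2/(\sigma^2+\rho^2)$. Moreover $0\le t\,df/dt\le f$. Under either hypothesis, it follows that $|\partial_z\varphi|\le C_\delta\varphi/n$ for $|z-n|\le\delta n/2$, uniformly over blocks and $u\le\rho^2$. Apply Theorem 2 with $\varepsilon=\max\{n^{-1/8},p^{-1/3}\}$. ∎

## E Boundary conditions

**Critical windows.** Near $n=\kappa_*$, and near $n=p$ with unbounded $\rho/\sigma$, Theorem 2 locates the sample size needed for a given risk, but it need not give the leading constant at a fixed $n$. Theorem 1 gives the order there, and also for bounded $n$ or $p$.

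**Estimators and exponents.** The estimators use $\rho$ and $\sigma$. We do not claim that the iterated estimator is computationally efficient, or that the exponents $1/8$ and $1/3$ are optimal.
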